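\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{ther}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\tx}{\widetilde x}
\newcommand{\tf}{\widetilde f}
\newcommand{\dist}{\operatorname{dist}}

\title{The lifetime of the NTK scaling law for shallow ReLU networks\\ learning a strongly convex region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velikanov and Yarotsky predicted that an infinitely wide shallow ReLU network in the NTK regime learns a target with a jump in $\R^d$ with the loss $L(t)\sim C_*t^{-1/(d+1)}$. We determine how long this law holds for the nonlinear network of width $N$. We consider gradient flow on the population loss from Gaussian initialization, in dimension $d\ge2$. The jump lies on the boundary of a smooth convex region with positive curvature, and the data density decays at infinity and is smooth and positive near this boundary. We prove that the law, with its coefficient, holds for $1\ll t\ll T_N=N^{(d+1)/(d+3)}$. This range is sharp: for $T_N\le t\le N$ the loss is at least a constant times $(t/T_N)^{1/(3d+3)}$ times the prediction. The linearization of the same network obeys the law up to time $N^{1-\varepsilon}$. The network thus falls polynomially behind its own linearization while its tangent kernel is still asymptotically constant in operator norm.
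\end{abstract}

\section{Introduction}

Explicit scaling laws for the training loss are among the few quantitative predictions in the theory of neural networks. They are usually obtained by sending first the width and then the training time to infinity. For a given network such a law can only describe a finite window of times. The length of this window tells us how wide a network must be for the prediction to apply.

Velikanov and Yarotsky \cite{VY} derived such a law for shallow ReLU networks in the regime of the neural tangent kernel (NTK) \cite{JGH}. If the target jumps across the boundary of a region $\Omega\subset\R^d$, then
\begin{equation}\label{eq:law}
L(t)\sim C_*\,t^{-1/(d+1)},
\end{equation}
where $C_*$ is an explicit integral over $\partial\Omega$ and the exponent does not depend on the data distribution. General theory suggests two candidates for the end of the window at width $N$. The worst-case error bounds for lazy training become vacuous at $t\asymp\sqrt N$ \cite{BL}. On the other hand, the weights move by a vanishing fraction of their norm for all $t\ll N$.

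In the present work we show that, for $d\ge2$ and a smooth convex region with positive curvature, the window ends strictly between these two times, at
\begin{equation}\label{eq:TN}
T_N=N^{\frac{d+1}{d+3}}.
\end{equation}
We train both layers by gradient flow on the population loss, from the standard Gaussian initialization. The data density must decay at infinity and be smooth and positive near $\partial\Omega$, but it need not have any symmetry. For times $t_N\to\infty$ with $t_N\le N$ we prove that, in probability,
\[
\frac{L(t_N)}{C_*t_N^{-1/(d+1)}}\longrightarrow
\begin{cases}1,& t_N/T_N\to0,\\ \infty,& t_N/T_N\to\infty.\end{cases}
\]
So the critical width for observing \eqref{eq:law} up to time $t$ is $t^{1+2/(d+1)}$, with no logarithmic factors. The failure is a nonlinear effect, since the linearized network with the same initial weights follows \eqref{eq:law} up to time $N^{1-\varepsilon}$.

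The value \eqref{eq:TN} has a simple heuristic explanation. At time $t$ the jump is resolved to the scale $1/k$, where $k=t^{1/(d+1)}$. Only neurons whose hyperplanes are within $1/k$ of being tangent to $\partial\Omega$ can sharpen it, and there are about $N/k$ of them. The total squared displacement of the weights is about $tL(t)\asymp k^d$, so each of these neurons moves by about $(k^{d+1}/N)^{1/2}$. This reaches $1/k$ when $k^{d+3}=N$, that is, at $t=T_N$. In the linearized model a neuron can keep increasing its contribution by moving further. A real neuron that moves further is no longer nearly tangent, and other neurons have to be brought in from a distance.

Our main scenario is a convex region. We also show that the law does not outlast $T_N$ for any bounded smooth region, and that in the convex case a power law following \eqref{eq:law} directly after $T_N$ can have exponent at most $\frac2{3d+5}$.

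\section{Related work}

The law \eqref{eq:law}, its coefficient, and the picture of a residual localized in space and frequency are due to \cite{VY}. They were obtained there for infinite width, by a stationary phase argument without error estimates. We need a quantitative form of that argument and prove it as Lemma \ref{lem:ref}.

Many works bound the error of the NTK approximation over a finite time. For smooth models, the bound of Chizat, Oyallon and Bach \cite{COB} corresponds to an error $O(t^2/\sqrt N)$. Boix-Adser\`a and Littwin \cite{BL} improved it to $O(t/\sqrt N)$ and showed that their bound is tight for a model with one parameter. They asked about ReLU networks, and about the dynamics just beyond the range of validity. Bowman and Mont\'ufar \cite{BM} compared finite networks having smooth activations with the population kernel dynamics. They noted that, together with \cite{VY}, this gives guarantees at polynomial width. For smooth activations and targets with source exponent $r<1/2$, Nguyen and M\"ucke \cite{NM} obtained the kernel rate at width $t^{3-4r}$, up to logarithms. For targets outside the reproducing kernel Hilbert space, all these results need a width of at least $t^2$. They do not identify the time at which a network on a fixed task actually leaves the law.

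Wojtowytsch and E \cite{WE} proved lower bounds for mean field training by combining a bound on the length of the trajectory with a lower bound on approximation in terms of the Barron norm. We use the same two steps. In our range of times the norm of the weights is almost constant, so we bound instead the number of neurons that can be moved close to the tangent hyperplanes. Bordelon, Atanasov and Pehlevan \cite{BAP} found in a solvable model that feature learning increases the exponent on hard tasks. In our setting the first effect of the nonlinearity has the opposite sign. A different disadvantage of feature learning, concerning the sample size, was found in \cite{PCVW}.

The description of ReLU networks by the Radon transform is taken from \cite{OWSS}. Comparing a rough solution with a regular one in an energy norm is the modulated energy method; see e.g.\ \cite{Serfaty}. Section \ref{sm:quad} combines a sampling inequality of the kind studied in \cite{NWW} with a Calder\'on--Zygmund splitting into good and bad cells.

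\section{Evolution of the loss at finite width}\label{sec:main}

Let $d\ge2$ and $\tx=(x,1)\in\R^{d+1}$. We consider the network and the loss
\[
\tf(W,x)=\frac1{\sqrt N}\sum_{i=1}^Na_i(w_i\cdot\tx)_+,\qquad
L(W)=\frac12\int_{\R^d}|\tf(W,x)-f(x)|^2\mu(x)\,dx.
\]
Here $W=(\theta_i)_{i\le N}$ with $\theta_i=(a_i,w_i)\in\R^{d+2}$. The initial vector $W^0$ has independent standard Gaussian entries. This is the model of \cite{VY} with $\sigma_w=\sigma_b=1$. Throughout, we make two assumptions.
\begin{itemize}
\item The target is $f=h\mathbf 1_\Omega$, where $\Omega$ is a nonempty bounded open set with $C^\infty$ boundary, and $h\in C^\infty(\R^d)$ has no zeros on $\partial\Omega$.
\item The probability density $\mu$ satisfies $\mu(x)\le C|\tx|^{-d-3}$, and is $C^\infty$ and positive near $\partial\Omega$.
\end{itemize}
We call $\Omega$ \emph{strongly convex} if it is convex and $\partial\Omega$ has positive Gaussian curvature. The indicator experiments of \cite{VY} use a ball and a mixture of Gaussians, which satisfy all these conditions.

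Let $\HH=L^2(\mu)$, with norm $\|\cdot\|$. For $g\in\HH$ put
\[
G_g(w)=\int_{w\cdot\tx>0}g(x)\,\tx\,\mu(x)\,dx,\qquad
J_W^*g=\frac1{\sqrt N}\big(w_i\cdot G_g(w_i),\ a_iG_g(w_i)\big)_{i\le N}.
\]
If all $w_i\ne0$, then $J_W$ is the Jacobian of $W\mapsto\tf(W)\in\HH$. The tangent kernel operator is $K_W=J_WJ_W^*$, and its infinite-width version is $K=\E K_{W^0}$.

A \emph{gradient flow} is a locally Lipschitz curve with $W(0)=W^0$ and $\dot W=J_W^*r_t$ for a.e.\ $t$, where $r_t=f-\tf(W(t))$. Our results hold for every such curve.\footnote{Every solution of the Clarke inclusion $\dot W\in-\partial L(W)$ is such a curve. Indeed, the output of neuron $i$ is a $C^1$ function of $\theta_i$ where $w_i\ne0$, and $\dot w_i=0$ at almost every time at which $w_i=0$. The same observation proves \eqref{eq:flow}.} Writing $L(t)=L(W(t))$, we have almost everywhere
\begin{equation}\label{eq:flow}
\dot r_t=-K_{W(t)}r_t,\qquad \dot L=-|\dot W|^2.
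\end{equation}
The coefficient predicted in \cite{VY} is
\[
C_*=\frac1{2\pi}\Gamma\Big(1+\frac1{d+1}\Big)\int_{\partial\Omega}h^2\mu\,\big(2\mu\,\widetilde\theta_x(n)\big)^{-\frac1{d+1}}dS,\qquad
\widetilde\theta_x(\xi)=\frac{\kappa_d\,|\tx|^2}{(|\xi|^2+(x\cdot\xi)^2)^{\frac{d+1}2}},
\]
where $n$ is the unit normal and $\kappa_d=2^{d-1}\pi^{(d-3)/2}\Gamma(\frac{d+1}2)$.

We say that a statement holds \emph{with high probability} if, for each $\delta>0$, it holds with probability at least $1-\delta$ for all large $N$, with constants that may depend on $\delta$. All constants, including those in $\lesssim$, may depend on $d,\Omega,h,\mu$, but not on $N$, $t$ or $W$.

\begin{ther}\label{th:valid}
Let $\Omega$ be strongly convex and $\gamma=\frac1{(d+1)(6d+14)}$. With high probability,
\[
\Big|\frac{L(t)}{C_*t^{-1/(d+1)}}-1\Big|\le C\Big(t^{-\gamma}+\big(t/T_N\big)^{1/8}\Big)\qquad\text{for all }1\le t\le cT_N.
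\]
\end{ther}

\begin{ther}\label{th:fail}
Let $\Omega$ be strongly convex. With high probability,
\begin{equation}\label{eq:fail}
L(t)\ge c\,t^{-\frac1{d+1}}\big(t/T_N\big)^{\frac1{3d+3}}\qquad\text{for all }T_N\le t\le N.
\end{equation}
\end{ther}

The second theorem rests on a lower bound that needs neither convexity nor a particular training algorithm.

\begin{ther}\label{th:static}
With high probability, every $W$ with $R=|W-W^0|\le\sqrt N$ satisfies
\[
L(W)\ge c\min\Big\{N^{-\frac1{d+3}},\ \big(\sqrt N R^2\big)^{-\frac2{3d+3}}\Big\}.
\]
\end{ther}

We use the notation
\[
s=\tfrac{d+1}2,\qquad k=k(t)=t^{\frac1{d+1}},\qquad k_*=N^{\frac1{d+3}},
\]
so that $t=k^{2s}$ and $k(T_N)=k_*$. Two elementary estimates will be used repeatedly. First, let $\ell\ge0$ be absolutely continuous and nonincreasing, with $\ell(\tau)\le B\tau^{-1/(d+1)}$ on $(0,t]$. The Cauchy--Schwarz inequality on dyadic intervals gives
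\begin{equation}\label{eq:length}
\int_0^t(-\dot\ell)^{1/2}d\tau\le\sum_{j\ge1}\big(2^{-j}t\,\ell(2^{-j}t)\big)^{1/2}\lesssim\sqrt B\,k^{d/2}.
\end{equation}
For $\ell=L$ this bounds $|W(t)-W^0|$. Second, if $\frac12\frac d{dt}\|e_t\|^2\le A_1+A_2\|e_t\|$ with $A_1(t),A_2(t)\ge0$, then solving a quadratic inequality for $\sup\|e_\tau\|$ gives
\begin{equation}\label{eq:gronwall}
\|e_t\|\le\|e_{t_0}\|+\Big(2\int_{t_0}^tA_1\Big)^{1/2}+2\int_{t_0}^tA_2.
\end{equation}

The rest of the paper is organized as follows. Section \ref{sec:back} collects the background. Section \ref{sec:analysis} proves the three theorems from auxiliary statements, whose proofs are in the supplementary material (SM). Section \ref{sec:ext} treats nonconvex regions, the linearized network, and the exponent after $T_N$.

\section{Background}\label{sec:back}

\subsection{The tangent kernel as a quadrature rule}

Let $p$ be the uniform probability measure on $S^d\subset\R^{d+1}$, and let $\omega_i=w_i/|w_i|$. We regard the components $G_g^1,\dots,G_g^{d+1}$ of $G_g$ as functions on $S^d$, and add $G_g^0(\omega)=\sqrt{d+1}\,\omega\cdot G_g(\omega)$. Then
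\begin{equation}\label{eq:quad}
\langle g,K_Wg'\rangle=\sum_{l=0}^{d+1}\int G_g^l\,G_{g'}^l\,dp_W^l,\qquad
p_W^l=\frac1N\sum_{i:\,w_i\ne0}c_i^2\,\delta_{\omega_i},
\end{equation}
where $c_i=a_i$ for $l\ge1$ and $c_i=|w_i|/\sqrt{d+1}$ for $l=0$. At initialization $a_i$, $|w_i|$ and $\omega_i$ are independent, and $\E c_i^2=1$. So $K$ is given by \eqref{eq:quad} with $p$ in place of each $p_W^l$.

The map $x\mapsto y=\tx/|\tx|$ sends the measure $|\tx|^2\mu\,dx$ to a measure $m\,dy$ on the upper hemisphere. Its density $m=|\tx|^{d+3}\mu$ is bounded. In these variables $G_g(\omega)$ is the integral of $y\,m\,g/|\tx|$ over the hemisphere $\omega\cdot y>0$. Integration over hemispheres multiplies spherical harmonics of degree $j$ by numbers of size $O(j^{-s})$ \cite[Appendix D]{Bach}. Hence
\begin{equation}\label{eq:sobolev}
\|G_g^l\|_{H^s(S^d)}\lesssim\|g\|.
\end{equation}

\subsection{Singular integral operators and layers}\label{sec:pdo}

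Let $Y$ be a closed hypersurface in a closed $d$-dimensional manifold, with collar coordinates $(y,\rho)\in Y\times\R$. We write $I^\nu(Y)$ for the following space of conormal distributions. They are smooth away from $Y$, and after a cutoff to the collar their Fourier transform in $\rho$ is a symbol $b(y,\lambda)$ of order $\nu$. The last condition means that $|\partial_y^\alpha\partial_\lambda^jb|\lesssim\langle\lambda\rangle^{\nu-j}$ for all $\alpha,j$. For example, $f\in I^{-1}(\partial\Omega)$.

We use four standard facts about pseudodifferential operators ($\Psi$DOs).
\begin{itemize}
\item[(F1)] Let a classical elliptic $\Psi$DO of order $\nu\ne0$ be positive, injective and self-adjoint for a smooth positive density. Then its real power $z$ is such an operator of order $\nu z$, whose principal symbol is the power $z$ of the original one \cite{Seeley}.
\item[(F2)] Let $P$ be such an operator of order one, with principal symbol $\sigma_P$, and let $q$ be a symbol of order $\nu$ on $\R$. Then $q(P)$ is a $\Psi$DO of order $\nu$ with principal symbol $q\circ\sigma_P$ \cite[Chapter XII, \S1]{Taylor}.
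\item[(F3)] A $\Psi$DO of order $\nu'$ maps $I^\nu(Y)$ to $I^{\nu+\nu'}(Y)$. Up to a term of one order lower, it multiplies $b(y,\lambda)$ by its principal symbol at $(y,\lambda\,d\rho)$ \cite[\S18.2]{Hormander}.
\item[(F4)] Let $\Omega$ be strongly convex, and let $H_+(\xi)$ and $H_-(\xi)$ be the maximum and minimum of $x\cdot\xi$ on $\overline\Omega$. If $\psi\in I^\nu(\partial\Omega)$ has compact support in $\R^d$, then $\widehat\psi=e^{-iH_+}b_++e^{-iH_-}b_-$ for $|\xi|>1$, where $b_\pm$ are symbols of order $\nu-\frac{d-1}2$ on $\R^d$. This is \cite[Proposition 25.1.3]{Hormander}, applied to the two halves of the conormal bundle.
\end{itemize}
The maps in (F2)--(F4), and their remainders, are continuous in the symbol seminorms. They therefore preserve bounded families.

We call a family $(v_k)_{k\ge1}$ a \emph{layer of order $\sigma$ on $Y$} if $k^Jv_k$ is bounded in $I^{J-\sigma-1}(Y)$ for every $J\ge0$. Equivalently, $v_k=O(k^{-\infty})$ in $C^\infty$ away from $Y$, and its symbol satisfies
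\begin{equation}\label{eq:symbol}
|\partial_y^\alpha\partial_\lambda^jb_k|\lesssim\langle\lambda\rangle^{-\sigma-1-j}\min\{1,\langle\lambda\rangle/k\}^J\qquad\text{for all }\alpha,j,J.
\end{equation}
A typical layer of order $0$ is a jump from which the frequencies below $k$ have been removed. By (F3), a $\Psi$DO of order $\nu$ maps layers of order $\sigma$ to layers of order $\sigma-\nu$. The pairing of a layer with a smooth function is $O(k^{-\infty})$. Moreover, for $\sigma\ge0$ and integers $0\le l<\sigma$,
\begin{equation}\label{eq:layer}
\|v_k\|_{L^2}\lesssim k^{-\sigma-1/2},\qquad
|\nabla^lv_k|\lesssim k^{l-\sigma}\big(1+k\dist(\cdot,Y)\big)^{-2}.
\end{equation}
The first bound is Plancherel's theorem. For the second, integrate by parts $j=0$ or $2$ times in $\lambda$. By \eqref{eq:symbol} this gives $|\rho|^j|\nabla^lv_k|\lesssim k^{l-\sigma-j}$.

\section{Asymptotic analysis of finite networks}\label{sec:analysis}

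\subsection{The residual and the active neurons}

We first describe the infinite-width residual. The following lemma does not require convexity and is proved in SM, Section \ref{sm:ref}.

\begin{lemma}\label{lem:ref}
There is a $C^1$ curve $\bar r_t\in\HH$, supported in a fixed compact set near which $\mu$ is smooth, such that for $t\ge1$:
\begin{itemize}
\item[(a)] $\bar r_t$ is a layer of order $0$ on $\partial\Omega$, with $k=k(t)$;
\item[(b)] $\|\partial_t\bar r_t+K\bar r_t\|=O(t^{-\infty})$;
\item[(c)] $\frac12\|\bar r_t\|^2=C_*k^{-1}+O(k^{-2})$;
\item[(d)] $\|e^{-tK}f-\bar r_t\|\lesssim t^{-1/2}$;
\item[(e)] for each $\beta\in(0,\frac32)$, with high probability $\|e^{-tK}\tf(W^0)\|\lesssim k^{-\beta}$ for all $t\ge1$.
\end{itemize}
\end{lemma}

For a strongly convex $\Omega$, let $\Lambda\subset S^d$ be the set of $\omega$ for which the hyperplane $\omega\cdot\tx=0$ is tangent to $\partial\Omega$. The next lemma says that only neurons near $\Lambda$ feel a layer on $\partial\Omega$.

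\begin{lemma}\label{lem:radon}
The set $\Lambda$ is a smooth closed hypersurface. If $\psi_k$ is a layer of order $0$ on $\partial\Omega$ with support in a fixed compact subset of $\R^d$, then $\omega\mapsto\int_{\omega\cdot\tx>0}\psi_k\,dx$ is a layer of order $s$ on $\Lambda$.
\end{lemma}

We measure distances on $S^d$ in the metric of $\R^{d+1}$, and set
\[
E(\omega)=\big(1+k\dist(\omega,\Lambda)\big)^{-2},\qquad
\varrho_i=\dist(\omega_i^0,\Lambda),\qquad
Z_i=(1+|\theta_i^0|)^4(1+|w_i^0|^{-2}).
\]
We will often use the inequality $|\omega_i-\omega_i^0|\le2|\theta_i-\theta_i^0|/|w_i^0|$.

\begin{lemma}\label{lem:count}
With high probability, for all nonincreasing $\phi\ge0$,
\[
\sum_iZ_i\,\phi(\varrho_i)\lesssim N\int_0^\infty\phi(\varrho)\,d\varrho.
\]
In particular, $\sum_iZ_i\lesssim N$.
\end{lemma}

Lemmas \ref{lem:radon} and \ref{lem:count} are proved in SM, Section \ref{sm:neurons}.

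\subsection{The loss before the horizon}

Near $T_N$ we have no useful bound on the displacement of an individual neuron. We cannot exclude that some neurons cluster, or that parts of the sphere become empty. The main step of the proof is that the action of the kernel on $\bar r_t$ is nevertheless controlled by the total displacement alone.

\begin{prop}\label{prop:kernel}
Let $\Omega$ be strongly convex. There is a function $\DD_0(t)\ge0$, determined by $W^0$, with $\E\DD_0(t)\lesssim(k^d/N)^{1/2}$ and the following property on the event of Lemma \ref{lem:count}. If $t$ exceeds a constant and $\eta^2:=k^3|W-W^0|^2/N\le1$, then for all $e\in\HH$
\[
|\langle e,(K_W-K)\bar r_t\rangle|\lesssim\Big(\frac{\DD_0(t)+\eta^{1/2}}{kt}\Big)^{1/2}\Big(|J_W^*e|+t^{-1/2}\|e\|\Big).
\]
\end{prop}

The right side contains the current Jacobian, so it can be absorbed by the dissipation of the actual flow. The proof (SM, Section \ref{sm:quad}) divides the sphere into cells of size $1/k$. Where the neurons are still evenly spread, \eqref{eq:quad} is an accurate quadrature. The other cells carry a small part of $G_{\bar r_t}$, and we cut this part out in a way that preserves its oscillation.

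Proposition \ref{prop:kernel} propagates a small error but does not make the initial error decay. For that we use a cruder argument on a short time interval (SM, Section \ref{sm:early}).

\begin{lemma}\label{lem:early}
Let $k_1=N^{1/(3d+7)}$, $t_1=k_1^{d+1}$ and $\beta\in(\frac12,\frac32)$. With high probability, $L(0)\lesssim1$ and $\|r_t-\bar r_t\|\lesssim k^{-\beta}$ for all $1\le t\le t_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:valid}]
Put $e_t=r_t-\bar r_t$. By Lemma \ref{lem:ref}(c), it suffices to show that
\begin{equation}\label{eq:goal}
\sqrt k\,\|e_t\|\lesssim k^{-\frac1{6d+14}}+(k/k_*)^{\frac{d+3}8},\qquad 1\le t\le cT_N.
\end{equation}
Apply Lemma \ref{lem:early} with $2\beta=\frac{3d+8}{d+3}<3$. It gives \eqref{eq:goal} for $t\le t_1$. It also gives $L(t)\lesssim t^{-1/(d+1)}$ on $(0,t_1]$, as well as $k_1L(t_1)=C_*+o(1)$ and
\[
\|e_{t_1}\|\lesssim k_1^{-\beta}=k_*^{-\frac12-\frac1{6d+14}}.
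\]

Let $c\in(0,1)$ be small. Let $[t_1,t_2]$ be the largest interval starting at $t_1$, with $t_2\le cT_N$, on which $L\le2C_*/k$. On this interval \eqref{eq:length} gives $|W(t)-W^0|^2\lesssim k^d$, with a constant independent of $c$. Hence $\eta^2\lesssim(k/k_*)^{d+3}$, and $\eta\le1$ if $c$ is small. By \eqref{eq:flow},
\[
\frac12\frac d{dt}\|e_t\|^2=-|J_W^*e_t|^2-\langle e_t,(K_W-K)\bar r_t\rangle-\langle e_t,\partial_t\bar r_t+K\bar r_t\rangle.
\]
Put $X(t)=k^{-1}\big(\DD_0(t)+(k/k_*)^{(d+3)/4}\big)$. Proposition \ref{prop:kernel}, Young's inequality and Lemma \ref{lem:ref}(b) yield
\[
\frac12\frac d{dt}\|e_t\|^2\le C\frac{X}t+C\Big(\frac{\sqrt X}t+\frac1{t^2}\Big)\|e_t\|.
\]

We apply \eqref{eq:gronwall} from time $t_1$ and treat the two parts of $X$ separately. Since $\frac{d+3}4>1$, the second part is a positive power of $k$, so its integrals are dominated by their upper limit. It contributes $O\big(k^{-1/2}(k/k_*)^{(d+3)/8}\big)$. For the first part, $\E\DD_0/k\lesssim k^{d/2-1}N^{-1/2}\le k_*^{-5/2}$ when $k\le k_*$. Markov's inequality for the two integrals over $[t_1,T_N]$ shows that it contributes $O(k_*^{-5/4}\log N)$ with high probability. Altogether,
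\[
\|e_t\|\lesssim k_*^{-\frac12-\frac1{6d+14}}+k^{-\frac12}(k/k_*)^{\frac{d+3}8}+k_*^{-\frac54}\log N+t_1^{-1}.
\]
The last two terms are smaller than the first, so \eqref{eq:goal} holds on $[t_1,t_2]$, with a constant independent of $c$. For small $c$ and large $N$ it implies $L\le\frac32C_*/k$ there. By continuity, $t_2=cT_N$.
\end{proof}

\subsection{The loss after the horizon}\label{sec:after}

\begin{proof}[Proof of Theorem \ref{th:static}]
Let $x_0$ be a point of $\partial\Omega$ farthest from the origin. All principal curvatures are positive there, so near $x_0$ the region $\Omega$ coincides with a strongly convex region $\Omega'$. We define $\Lambda$, $E$ and $\varrho_i$ using $\Omega'$, and work on the event of Lemma \ref{lem:count}.

\emph{A test function.} Let $\rho$ be the signed distance to $\partial\Omega'$, positive inside. Let $\chi\ge0$ be a smooth cutoff to a small neighborhood of $x_0$. Take a real Schwartz function $\phi$ with $\widehat\phi\in C_c^\infty(\R\setminus\{0\})$ and $\int_0^\infty\phi=1$. Then $\psi_k=\chi h\,\phi(k\rho)$ is a layer of order $0$, where $k$ is now a free large parameter. It satisfies
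\[
\int\psi_kf\,dx\gtrsim k^{-1},\qquad\|\psi_k/\mu\|\lesssim k^{-1/2}.
\]

Let $U(w)=\int\psi_k\,(w\cdot\tx)_+dx$. By Lemma \ref{lem:radon}, its gradient $G$ is a layer of order $s$ on $\Lambda$. So are the restriction $U=\omega\cdot G$ to the sphere and its tangential gradient $G-U\omega$. If $\Delta$ is the Laplacian on $S^d$, then $(1-\Delta)U$ is a layer of order $s-1$, and hence $U$ is a layer of order $s+1$. By \eqref{eq:layer}, $|U|\lesssim k^{-s-1}E$ on $S^d$. Writing $f=\tf(W)+(f-\tf(W))$, we obtain
\begin{equation}\label{eq:dual}
1\lesssim N^{-1/2}k^{-s}\sum_{i:\,w_i\ne0}|\theta_i|^2E(\omega_i)+\sqrt{kL(W)}.
\end{equation}

\emph{The supply of neurons.} Put $\epsilon=(R^2/N)^{1/3}\le1$. We claim that
\begin{equation}\label{eq:supply}
\sum_{i:\,w_i\ne0}|\theta_i|^2E(\omega_i)\lesssim N/k+N\epsilon.
\end{equation}
Since $E\le1$ and $R^2\le N\epsilon$, we may replace $|\theta_i|^2$ by $|\theta_i^0|^2$. We split the neurons into three groups and apply Lemma \ref{lem:count} to each. If $|\theta_i-\theta_i^0|\le|w_i^0|\varrho_i/4$, then $E(\omega_i)\le4E(\omega_i^0)$, so these neurons contribute $O(N/k)$. The neurons with $\varrho_i\le\epsilon$ contribute $O(N\epsilon)$. The remaining ones, which exist only if $R>0$, contribute at most
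\[
\sum_{\varrho_i>\epsilon}|\theta_i^0|^2\,\frac{4|\theta_i-\theta_i^0|}{|w_i^0|\varrho_i}
\le4R\Big(\sum_i\frac{Z_i}{\max(\varrho_i,\epsilon)^2}\Big)^{1/2}\lesssim R\sqrt{N/\epsilon}=N\epsilon.
\]
This proves \eqref{eq:supply}.

Since $\sqrt N=k_*^{s+1}$, inequality \eqref{eq:dual} becomes
\[
1\lesssim(k_*/k)^{s+1}+(\sqrt NR^2)^{1/3}k^{-s}+\sqrt{kL(W)}.
\]
Choose $k=C\max\{k_*,(\sqrt NR^2)^{1/(3s)}\}$ with a large $C$. The first two terms are absorbed, and $L(W)\gtrsim1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fail}]
By Theorem \ref{th:valid} and the bound $L(0)\lesssim1$, with high probability
\begin{equation}\label{eq:upper}
L(t)\le Bt^{-1/(d+1)}\qquad\text{for }0<t\le T_N/B,
\end{equation}
where $B\ge1$ is a constant. Let $T_N\le t\le N$. We use \eqref{eq:length} up to time $T_N/B$ and the Cauchy--Schwarz inequality afterwards:
\[
R=|W(t)-W^0|\lesssim k_*^{d/2}+\sqrt{t\,L(T_N/B)}\lesssim\sqrt{t/k_*}.
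\]
So $R\le\sqrt N$ for large $N$, and $\sqrt NR^2\lesssim k_*^{3s}\,t/T_N$. Theorem \ref{th:static} gives $L(t)\gtrsim k_*^{-1}(t/T_N)^{-2/(3d+3)}$, which is \eqref{eq:fail}.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Nonconvex regions}

The proof of Theorem \ref{th:fail} used convexity only to obtain \eqref{eq:upper}. So let $\Omega$ be any bounded smooth region and fix $B\ge1$. With high probability, every gradient flow that satisfies \eqref{eq:upper} also satisfies \eqref{eq:fail}, with $c$ depending on $B$. Hence for no such region can the law \eqref{eq:law} persist to times much larger than $T_N$. Strongly convex regions attain the longest possible lifetime. We do not determine whether the law ends earlier for other regions.

\subsection{The linearized network}

The linearization of the network at $W^0$ has the residual $r_t^{\rm lin}=e^{-tK_{W^0}}r_0$. The following is proved in SM, Section \ref{sm:early}, and does not require convexity.

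\begin{prop}\label{prop:lin}
Let $\varepsilon>0$, $t_N\to\infty$ and $t_N\le N^{1-\varepsilon}$. Then, in probability,
\[
\frac{\frac12\|r^{\rm lin}_{t_N}\|^2}{C_*t_N^{-1/(d+1)}}\to1,\qquad
\frac{|W(t_N)-W^0|}{|W^0|}\to0,\qquad
\|K_{W(t_N)}-K\|\to0.
\]
\end{prop}

Take a strongly convex $\Omega$ and $t_N=N^a$ with $\frac{d+1}{d+3}<a<1$. The network is then lazy according to both of the last two criteria. Yet, by Theorem \ref{th:fail}, its loss exceeds that of its linearization by a power of $N$.

\subsection{The exponent after the horizon}

Theorem \ref{th:fail} holds at every time in its range. If the loss continues along some power law, its exponent satisfies a stronger bound. Suppose that \eqref{eq:upper} holds and that
\[
L(t)\lesssim k_*^{-1}(t/T_N)^{-\xi}\qquad\text{for }T_N\le t\le t_N,
\]
where $0<\xi<1$, $t_N\le N$ and $t_N/T_N\to\infty$. The dyadic summation in \eqref{eq:length} then gives $R^2\lesssim k_*^d(t/T_N)^{1-\xi}$. On the event of Theorem \ref{th:static}, this forces $\xi\le\frac{2(1-\xi)}{3d+3}$, that is,
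\[
\xi\le\frac2{3d+5}<\frac1{d+1}.
\]
We do not know whether gradient flow attains this exponent. We also make no claim about times $t>N$, or about the Gaussian process targets of \cite{VY}.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary material}\end{center}

\section{Derivation of the infinite-width residual}\label{sm:ref}

In this section we prove Lemma \ref{lem:ref}. The map $x\mapsto y=\tx/|\tx|$ identifies $\R^d$ with an open set of full measure in the projective space $\mathbb P=S^d/\pm$. We represent a function $g$ by $g/|\tx|$ and keep the same letter, so that $\HH=L^2(\mathbb P,m\,dy)$. In linear functions $b\cdot y$, the point $y$ is taken in the upper hemisphere.

\paragraph{The operator.}
Let $\varphi$ be the angle between $y$ and $y'$. The ReLU tangent kernel is $\frac1{2\pi}(\sin\varphi+2(\pi-\varphi)\cos\varphi)$; see \cite{VY}. Separating its odd part $\frac12\cos\varphi$, we get
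\begin{equation}\label{eq:split}
Kg=\mathcal A(mg)+\frac12\,y\cdot\int y'mg\,dy',
\end{equation}
where $\mathcal A$ is the operator on $L^2(\mathbb P)$ with the kernel
\[
\frac1{2\pi}\big(\sin\varphi+(\pi-2\varphi)\cos\varphi\big)
=\frac14\,\E_w\Big[|w\cdot y|\,|w\cdot y'|+(y\cdot y')\operatorname{sgn}(w\cdot y)\operatorname{sgn}(w\cdot y')\Big].
\]
Both terms on the right are positive semidefinite. The transform with kernel $|w\cdot y|$ is injective on even functions \cite[Appendix D]{Bach}. So $\mathcal A$ is positive and injective.

The kernel is smooth off the diagonal of $\mathbb P\times\mathbb P$. Near the diagonal it is a smooth function plus $-\frac\varphi{2\pi}$ times a smooth function equal to $1$ on the diagonal. Hence $\mathcal A$ is a classical elliptic $\Psi$DO of order $-2s$. Its principal symbol is the Fourier transform of $-|z|/2\pi$, namely $\kappa_d|\xi|_{\mathbb P}^{-d-1}$. In the coordinates $x$, the norm of a covector is given by $|\xi|_{\mathbb P}^2=|\tx|^2(|\xi|^2+(x\cdot\xi)^2)$.

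By \eqref{eq:split}, $\langle g,Kg\rangle=\|\mathcal A^{1/2}mg\|_{L^2}^2+\frac12|\int ymg|^2$. By (F1), $\mathcal A^{-1/2}$ maps $H^s$ to $L^2$. Therefore
\[
|\langle g,u+b\cdot y\rangle|\lesssim\langle g,Kg\rangle^{1/2}\big(\|u\|_{H^s}+|b|\big).
\]
Take $g=e^{-tK}g'$, for which $\langle g,Kg\rangle\le\|g'\|^2/t$. This proves
\begin{equation}\label{eq:smooth}
\|e^{-tK}(u+b\cdot y)\|\lesssim k^{-\beta}\big(\|u\|_{H^\beta}+|b|\big)
\end{equation}
for $\beta=s$ and all $t>0$. Since $m$ is bounded, the case $\beta=0$ is trivial. Interpolation gives all $0\le\beta\le s$.

\paragraph{Proof of (e).}
We have $\tf(W^0)=u+b\cdot y$ with $u=\frac1{2\sqrt N}\sum a_i^0|w_i^0\cdot y|$ and $b=\frac1{2\sqrt N}\sum a_i^0w_i^0$. The summands are independent and centered, and $|\omega\cdot y|\in H^\beta(\mathbb P)$ for $\beta<\frac32\le s$. So $\E(\|u\|_{H^\beta}^2+|b|^2)\lesssim1$. Now apply Markov's inequality and \eqref{eq:smooth}.

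\paragraph{Proof of (a).}
Choose a smooth cutoff $\chi$, equal to $1$ near $\partial\Omega$ and supported in a collar where $\mu$ is smooth and positive. Choose a smooth positive $\bar m$ on $\mathbb P$ that equals $m$ near the support of $\chi$. Define
\[
\bar K=\mathcal A\bar m,\qquad u_t=e^{-t\bar K}f,\qquad\bar r_t=\chi u_t.
\]
The operator $\bar K$ is bounded, positive and self-adjoint on $L^2(\mathbb P,\bar m)$. Its principal symbol near $\partial\Omega$ is $\mu(x)\widetilde\theta_x(\xi)$. By (F1), $P=\bar K^{-1/(d+1)}$ is elliptic of order one.

We have $e^{-t\bar K}=q(P/k)$, where $q(z)=\exp(-z^{-d-1})$ for $z>0$ and $q(z)=0$ otherwise. The function $q$ is a symbol of order $0$ that vanishes to infinite order at $0$. So for each $J\ge0$ the functions $k^Jq(\cdot/k)$, $k\ge1$, form a bounded family of symbols of order $J$. By (F2) and (F3), $k^Ju_t$ is bounded in $I^{J-1}(\partial\Omega)$. Thus $u_t$ and $\bar r_t$ are layers of order $0$.

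\paragraph{Proof of (b) and (d).}
Since $m\chi=\bar m\chi$, Eq.~\eqref{eq:split} gives
\[
F_t:=\partial_t\bar r_t+K\bar r_t=(1-\chi)\bar Ku_t-\bar K\big((1-\chi)u_t\big)+\frac12\,y\cdot\int y'm\chi u_t\,dy'.
\]
Both $u_t$ and $\bar Ku_t$ are layers, so the first two terms are $O(t^{-\infty})$ in $H^s$. The integral pairs a layer with a smooth function, so it is $O(t^{-\infty})$ too. For $t\le1$ the same quantities are bounded, because $\bar K$ maps $L^2$ to $H^{2s}$. In particular, (b) holds.

By Duhamel's formula,
\[
e^{-tK}f-\bar r_t=e^{-tK}\big((1-\chi)f\big)-\int_0^te^{-(t-\tau)K}F_\tau\,d\tau.
\]
The function $(1-\chi)f$ is smooth on $\mathbb P$. By \eqref{eq:smooth} with $\beta=s$, the norm of the right side is at most a constant times $t^{-1/2}+\int_0^t(t-\tau)^{-1/2}(1+\tau)^{-2}d\tau\lesssim t^{-1/2}$.

\paragraph{Proof of (c).}
We return to the original normalization of functions; conjugation by $|\tx|$ does not change principal symbols. Use the coordinates $(x',\rho)$, where $x'\in\partial\Omega$ and $\rho$ is the inward signed distance. The leading symbol of $f$ is $h(x')/(i\lambda)$. Apply the statements about principal symbols in (F2) and (F3) to $k^Jq(P/k)$, for each $J$. They show that, up to a layer of order $1$, $\bar r_t$ equals
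\[
\chi\,h(x')\,\Phi\big(k\,\ell(x')\rho\big),\qquad
\ell=\big(\mu\,\widetilde\theta_{x'}(n)\big)^{\frac1{d+1}},\qquad
\widehat\Phi(\lambda)=\frac{\exp(-|\lambda|^{-d-1})}{i\lambda}.
\]
The function $\Phi$ is bounded and decays rapidly, and $\int\Phi^2=\frac1\pi\Gamma(1+\frac1{d+1})\,2^{-1/(d+1)}$. Half the squared norm of this main term is therefore
\[
\frac1{2k}\int\Phi^2\cdot\int_{\partial\Omega}\frac{h^2\mu}\ell\,dS+O(k^{-2})=\frac{C_*}k+O(k^{-2}).
\]
The remainder has norm $O(k^{-3/2})$ by \eqref{eq:layer}, so it changes this by $O(k^{-2})$. \qed

\section{Neurons near the tangent hyperplanes}\label{sm:neurons}

\begin{proof}[Proof of Lemma \ref{lem:radon}]
Denote the transform by $\mathcal R$. It suffices to show that $\mathcal R$ maps bounded families in $I^\nu(\partial\Omega)$ with a fixed compact support to bounded families in $I^{\nu-s}(\Lambda)$.

Near the two poles $(0,\pm1)$ the function $\mathcal R\psi$ is constant, equal to $\int\psi$ or to $0$. Elsewhere write $\omega=(n,-z)/\sqrt{1+z^2}$ with $n\in S^{d-1}$ and $z\in\R$. Then $\Lambda$ is the union of the two disjoint smooth graphs $z=H_\pm(n)$.

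The function $-\partial_z\mathcal R\psi$ is the Radon transform of $\psi$, and its Fourier transform in $z$ is $\widehat\psi(\lambda n)$. We have $H_\pm(\lambda n)=\lambda H_\pm(n)$ for $\lambda>0$, and $H_\pm(\lambda n)=\lambda H_\mp(n)$ for $\lambda<0$. So (F4) gives
\[
\widehat\psi(\lambda n)=\sum_\pm e^{-i\lambda H_\pm(n)}\,b'_\pm(n,\lambda),
\]
with symbols $b'_\pm$ of order $\nu-\frac{d-1}2$. This says that $\partial_z\mathcal R\psi\in I^{\nu-(d-1)/2}(\Lambda)$. Integration in $z$ from $+\infty$ lowers the order by one, to $\nu-s$. All steps preserve bounded families.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We use the martingale argument behind Daniels' classical bound for empirical distribution functions. The variable $Z_i$ is independent of $\varrho_i$, and $\E Z_i<\infty$ because $d+1\ge3$. Let $\epsilon_j=2^{1-j}$ for $j\ge0$, and let $p_j=\Pr(\varrho_i\le\epsilon_j)\lesssim\epsilon_j$. Then
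\[
\frac1{Np_j}\sum_iZ_i\mathbf 1_{\varrho_i\le\epsilon_j},\qquad j=0,1,\dots,
\]
is a nonnegative martingale with mean $\E Z_1$. By Doob's inequality its supremum is at most $\E Z_1/\delta$ with probability at least $1-\delta$. On this event $\sum_iZ_i\mathbf 1_{\varrho_i\le\epsilon}\lesssim N\epsilon$ for all $\epsilon>0$. Integrating over the level sets of $\phi$ gives the claim.
\end{proof}

\section{Stability of the kernel on the residual}\label{sm:quad}

In this section we prove Proposition \ref{prop:kernel}. Fix a layer $v=v_k$ of order $s$ on $\Lambda$, and let $k$ be large.

\subsection{Cells and discrepancy}

Let $\mathbb B$ be the unit ball of $\R^d$, and let $k'\in(k/2,k]$ be a power of two. A \emph{cell} is a set $B_j=\iota_j(\mathbb B)$, where $\iota_j(z)=\iota(z_j+z/k')$ and $\iota$ belongs to a fixed finite atlas of $S^d$. We choose cells with bounded overlap such that the sets $\iota_j(\frac14\mathbb B)$ cover $S^d$.

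Let $\chi_j$ be a partition of unity with supports in $\iota_j(\frac12\mathbb B)$ and $|\nabla^l\chi_j|\lesssim k^l$. Let $\zeta_j=\zeta\circ\iota_j^{-1}$, where $\zeta\in C_c^\infty(\mathbb B)$ is nonnegative and equals $1$ on $\frac12\mathbb B$. Put $E_j=\sup_{B_j}E$. Then $E\asymp E_j$ on $B_j$, and
\begin{equation}\label{eq:sumE}
\sum_jE_j\lesssim k^d\int E\,dp\lesssim k^{d-1}.
\end{equation}

Let $\|u\|_j=\|u\circ\iota_j\|_{H^s(\mathbb B)}$, and let $[u]_j$ be the corresponding seminorm of order exactly $s$. Since $s=\frac d2+\frac12$, the space $H^s(\mathbb B)$ is an algebra and embeds in $C^{1/2}$. So for $\omega,\omega'\in B_j$,
\begin{equation}\label{eq:embed}
\|u^2\|_j\lesssim\|u\|_j^2,\qquad|u(\omega)|\lesssim\|u\|_j,\qquad
|u(\omega)-u(\omega')|\lesssim\|u\|_j\,(k|\omega-\omega'|)^{1/2}.
\end{equation}
We also have
\begin{equation}\label{eq:poincare}
\|u\|_j^2\lesssim k^d\int\zeta_ju^2dp+[u]_j^2,\qquad\sum_j[u]_j^2\lesssim k^{d-2s}\|u\|_{H^s(S^d)}^2.
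\end{equation}
The first inequality is the usual equivalence of norms on $H^s(\mathbb B)$: the seminorm vanishes only on polynomials, and a polynomial that vanishes on $\frac12\mathbb B$ is zero. The second follows from scaling and bounded overlap.

We now cut $v$ into pieces that still oscillate. Set
\[
Q=(1-\Delta)^{-d}v,\qquad v^j=(1-\Delta)^d(\chi_jQ),\qquad\text{so that } v=\sum_jv^j.
\]
The family $Q$ is a layer of order $s+2d>2d+1$. By \eqref{eq:layer},
\begin{equation}\label{eq:atoms}
|\nabla^l(\chi_jQ)|\lesssim k^{l-s-2d}E_j^{1/2},\qquad0\le l\le2d+1.
\end{equation}
Hence $\psi_j=k^sE_j^{-1/2}v^j$ is bounded by a constant, is $Ck$-Lipschitz, and is supported where $\zeta_j=1$.

For a signed measure $\mathfrak m$ on $S^d$, define the seminorms
\[
D_j(\mathfrak m)=\max_{\psi\in\{\zeta_j,\psi_j\}}\ \sup_{\|u\|_j\le1}\Big|\int\psi u\,d\mathfrak m\Big|,\qquad
\DD(\mathfrak m)=k\sum_jE_jD_j(\mathfrak m).
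\]

\subsection{Quadrature with an arbitrary positive measure}

\begin{lemma}\label{lem:quad}
Let $p'$ be a finite positive measure on $S^d$, and let $\DD=\DD(p'-p)$. For every $u\in H^s(S^d)$,
\[
\Big|\int uv\,d(p'-p)\Big|\lesssim k^{-s}\sqrt{\DD/k}\,\Big(\|u\|_{L^2(p')}+k^{-s}\|u\|_{H^s}\Big).
\]
\end{lemma}

\begin{proof}
Write $D_j=D_j(p'-p)$. Call the cell $j$ \emph{good} if $k^dD_j\le c_0$, where $c_0$ is a small constant, and \emph{bad} otherwise.

\emph{Good cells.} By \eqref{eq:poincare} and \eqref{eq:embed},
\[
\|u\|_j^2\lesssim k^d\int\zeta_ju^2dp'+k^dD_j\|u\|_j^2+[u]_j^2.
\]
If $c_0$ is small, the middle term is absorbed on good cells. Summing, we get
\[
\sum_{\rm good}D_j\|u\|_j^2\le c_0\sum_{\rm good}k^{-d}\|u\|_j^2\lesssim\|u\|_{L^2(p')}^2+k^{-2s}\|u\|_{H^s}^2.
\]
By the definition of $D_j$ and the Cauchy--Schwarz inequality,
\[
\sum_{\rm good}\Big|\int uv^j\,d(p'-p)\Big|\le k^{-s}\sum_{\rm good}E_j^{1/2}D_j\|u\|_j
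\le k^{-s}\sqrt{\DD/k}\,\Big(\sum_{\rm good}D_j\|u\|_j^2\Big)^{1/2}.
\]
This has the required form.

\emph{Bad cells.} Let $Q^{\rm b}=\sum_{\rm bad}\chi_jQ$ and $v^{\rm b}=(1-\Delta)^dQ^{\rm b}$. We bound the integrals of $uv^{\rm b}$ against $p'$ and $p$ separately. On a bad cell $k^{-d}\lesssim D_j$, and so $\int\zeta_jdp'\lesssim k^{-d}+D_j\lesssim D_j$. Therefore
\[
\|v^{\rm b}\|_{L^2(p')}^2\lesssim k^{-2s}\sum_{\rm bad}E_jD_j\le k^{-2s}\DD/k.
\]
The Cauchy--Schwarz inequality now bounds $\int uv^{\rm b}dp'$ as required.

Next, \eqref{eq:atoms} gives, for $l=0$ and $l=2d$,
\[
\|Q^{\rm b}\|_{H^l}\lesssim k^{l-s-2d}\Big(\sum_{\rm bad}E_jk^{-d}\Big)^{1/2}\lesssim k^{l-s-2d}\sqrt{\DD/k}.
\]
By interpolation this also holds for $l=2d-s$. Thus $\|v^{\rm b}\|_{H^{-s}}\lesssim k^{-2s}\sqrt{\DD/k}$, and
\[
\Big|\int uv^{\rm b}dp\Big|\lesssim k^{-2s}\sqrt{\DD/k}\,\|u\|_{H^s}.\qedhere
\]
\end{proof}

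\subsection{The discrepancy of the network}

Let $p_W$ be one of the measures in \eqref{eq:quad}. For both choices of the weights we have $|c_i^0|\le|\theta_i^0|$ and $|c_i-c_i^0|\le|\theta_i-\theta_i^0|$.

\begin{lemma}\label{lem:disc}
We have $\E\DD(p_{W^0}-p)\lesssim(k^d/N)^{1/2}$. On the event of Lemma \ref{lem:count}, $\DD(p_W-p_{W^0})\lesssim\eta^{1/2}$ whenever $\eta^2=k^3|W-W^0|^2/N\le1$.
\end{lemma}

\begin{proof}
Fix $j$ and $\psi\in\{\zeta_j,\psi_j\}$. The functionals $u\mapsto(c_i^0)^2\psi(\omega_i^0)u(\omega_i^0)$ are i.i.d.\ elements of the Hilbert space dual to $\|\cdot\|_j$, with mean $u\mapsto\int\psi u\,dp$. By \eqref{eq:embed} their second moments are $O(p(B_j))=O(k^{-d})$. So $\E D_j(p_{W^0}-p)^2\lesssim k^{-d}/N$, and \eqref{eq:sumE} gives the first claim.

For the second claim, choose for each $j$ a product $\phi_j=\psi u$ as in the definition of $D_j$, with $\int\phi_j\,d(p_W-p_{W^0})=D_j(p_W-p_{W^0})$. Let $\Phi=\sum_jE_j\phi_j$. By \eqref{eq:embed}, the Lipschitz bound on $\psi$, and bounded overlap,
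\[
|\Phi|\lesssim1,\qquad|\Phi(\omega)-\Phi(\omega')|\lesssim\big(E(\omega)+E(\omega')\big)(k|\omega-\omega'|)^{1/2}.
\]
Set $\Phi(\omega_i)=0$ if $w_i=0$, and put
\[
b_i=k|\theta_i-\theta_i^0|,\qquad z_i=2b_i/|w_i^0|,\qquad q_i=1+k\varrho_i.
\]
Then $\frac kN\sum_ib_i^2=\eta^2$.

Suppose that $z_i<q_i/2$. Then $w_i\ne0$, because $w_i=0$ would give $z_i\ge2k\ge q_i/2$. Also $k|\omega_i-\omega_i^0|\le z_i$, and so $E(\omega_i)\le4q_i^{-2}$. If instead $z_i\ge q_i/2$, we use $|\Phi|\lesssim1\le2z_i/q_i$. In both cases
\[
(c_i^0)^2\,|\Phi(\omega_i)-\Phi(\omega_i^0)|\lesssim|\theta_i^0|^2\,\frac{z_i^{1/2}+z_i}{q_i}\lesssim Z_i^{1/2}\,\frac{b_i^{1/2}+b_i}{q_i}.
\]
It follows that
\[
\DD(p_W-p_{W^0})=k\int\Phi\,d(p_W-p_{W^0})\lesssim\frac kN\sum_i|c_i^2-(c_i^0)^2|+\frac kN\sum_iZ_i^{1/2}\,\frac{b_i^{1/2}+b_i}{q_i}.
\]
Since $\sum_i|\theta_i^0|^2\lesssim N$, the first term is $O(\eta k^{-1/2}+\eta^2k^{-2})$. By H\"older's inequality and $Z_i\ge1$, the second is at most
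\[
\eta^{1/2}\Big(\frac kN\sum_iZ_iq_i^{-4/3}\Big)^{3/4}+\eta\Big(\frac kN\sum_iZ_iq_i^{-2}\Big)^{1/2}.
\]
Both brackets are bounded by Lemma \ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
By Lemmas \ref{lem:ref}(a) and \ref{lem:radon}, each $G^l_{\bar r_t}$ is a layer of order $s$ on $\Lambda$. Let $\DD^l$ be the discrepancy built from it, and put $\DD_0(t)=\sum_l\DD^l(p^l_{W^0}-p)$. By Lemma \ref{lem:disc}, $\DD_0$ has the stated expectation, and $\DD^l(p_W^l-p)\lesssim\DD_0+\eta^{1/2}$.

Apply Lemma \ref{lem:quad} with $v=G^l_{\bar r_t}$, $u=G_e^l$ and $p'=p_W^l$, and sum over $l$. By \eqref{eq:quad}, $\|G_e^l\|_{L^2(p_W^l)}\le|J_W^*e|$. By \eqref{eq:sobolev}, $\|G_e^l\|_{H^s}\lesssim\|e\|$. Finally, $k^{-s}=t^{-1/2}$.
\end{proof}

\section{The initial stage and the linearized network}\label{sm:early}

Write $J_0=J_{W^0}$ and $K_0=K_{W^0}$. The operator $K_0$ is an average of $N$ i.i.d.\ operators whose Hilbert--Schmidt norms have finite second moments. By Markov's inequality, with high probability,
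\begin{equation}\label{eq:init}
\|K_0-K\|\lesssim N^{-1/2},\qquad\|\tf(W^0)\|+\|r_0\|\lesssim1,\qquad\sum_iZ_i\lesssim N.
\end{equation}
In particular, $\|e^{-tK_0}-e^{-tK}\|\lesssim tN^{-1/2}$.

Since $m$ is bounded, the set where $\mathbf 1_{w_i\cdot\tx>0}$ and $\mathbf 1_{w_i^0\cdot\tx>0}$ differ has $|\tx|^2\mu$-measure $O(|\theta_i-\theta_i^0|/|w_i^0|)$. Also $|W(t)-W^0|^2\le tL(0)\lesssim t$ by \eqref{eq:flow}. Bounding the operator norm by the Hilbert--Schmidt norm, we get for $t\le N$
\begin{equation}\label{eq:drift}
\|J_{W(t)}-J_0\|^2\lesssim\frac1N\sum_i\Big(|\theta_i-\theta_i^0|^2+Z_i^{1/2}|\theta_i-\theta_i^0|\Big)\lesssim\sqrt{t/N}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:early}]
Let $1\le t\le t_1$, so that $N^{-1/2}\le k^{-(3d+7)/2}$. By \eqref{eq:init} and Lemma \ref{lem:ref}(d),(e),
\[
\|r_t^{\rm lin}-\bar r_t\|\lesssim k^{d+1}N^{-1/2}+t^{-1/2}+k^{-\beta}\lesssim k^{-\beta}.
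\]
Hence $\|r_\tau^{\rm lin}\|^2\lesssim\tau^{-1/(d+1)}$ on $(0,t_1]$. Integrating this bound, and applying \eqref{eq:length} to the linearized loss, we find
\[
\int_0^t\|r_\tau^{\rm lin}\|^2d\tau\lesssim k^d,\qquad\int_0^t|J_0^*r_\tau^{\rm lin}|\,d\tau\lesssim k^{d/2}.
\]
For $e=r-r^{\rm lin}$ and $J=J_{W(t)}$ we have
\begin{align*}
\frac12\frac d{dt}\|e\|^2&=-|J^*e|^2-J^*e\cdot(J-J_0)^*r^{\rm lin}-(J-J_0)^*e\cdot J_0^*r^{\rm lin}\\
&\le\|J-J_0\|^2\|r^{\rm lin}\|^2+\|J-J_0\|\,|J_0^*r^{\rm lin}|\,\|e\|.
\end{align*}
Since $e_0=0$, \eqref{eq:gronwall} and \eqref{eq:drift} give $\|e_t\|^2\lesssim k^d\sqrt{t/N}=k^{(3d+1)/2}N^{-1/2}\le k^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
The last two limits follow from \eqref{eq:init}, \eqref{eq:drift} and $|W(t)-W^0|^2\lesssim t$. For the first, by Lemma \ref{lem:ref}(c),(d) it suffices to show that $\|r_t^{\rm lin}-e^{-tK}f\|=o(k^{-1/2})$ in probability at $t=t_N$. We treat the two parts of $r_0=f-\tf(W^0)$ separately.

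The Jacobian of $\theta\mapsto a(w\cdot\tx)_+\in\HH$ has norm $O(|\theta|)$, and $(a_i^0,|w_i^0|)$ is independent of $\omega_i^0$. So $\E\|(K_0-K)g\|^2\lesssim\langle g,Kg\rangle/N$ for deterministic $g$. Let $g_\tau=e^{-\tau K}f$. By Duhamel's formula, and by \eqref{eq:length} for $\ell=\frac12\|g_\tau\|^2$,
\[
\E\|e^{-tK_0}f-e^{-tK}f\|\lesssim N^{-1/2}\int_0^t\langle g_\tau,Kg_\tau\rangle^{1/2}d\tau\lesssim k^{-1/2}\sqrt{t/N}.
\]

The norm $\|e^{-tK_0}\tf(W^0)\|$ is nonincreasing in $t$. We evaluate it at the time corresponding to $k_2=\min\{k,N^{1/(2d+5)}\}$. By Lemma \ref{lem:ref}(e) and \eqref{eq:init}, with high probability it is at most a constant times
\[
k_2^{-\beta}+k_2^{d+1}N^{-1/2}\le2k_2^{-\beta}.
\]
For $d\ge2$ we have $\frac3{2d+5}\ge\frac1{d+1}$, while $k\le N^{(1-\varepsilon)/(d+1)}$. So $k_2^{-\beta}=o(k^{-1/2})$ once $\beta$ is close enough to $\frac32$.
\end{proof}

\end{document}
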